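# A SHORT PROOF THAT TV-LSE DENOISING HAS NO STAIRCASING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The TV-LSE filter of Louchet and Moisan denoises a discrete image by taking the posterior mean associated with a Total Variation prior and a white Gaussian noise model. Their main theorem states that if the noisy image has a density, then two neighboring pixels almost surely receive different gray levels. The earlier proofs we know of use analyticity and Fourier transforms, or the differential of the filter. In this paper, we derive the theorem from the inequality $s(e^s-1)>0$ for $s\neq0$ and from Fubini's Theorem, without differentiating anything. The proof applies to any two distinct pixels. It also extends to any prior, subject to an integrability condition, that does not itself force the two gray levels to be equal.

## 1. INTRODUCTION

The denoising model of Rudin, Osher and Fatemi [9] minimizes the sum of a quadratic data term and the Total Variation (TV). It preserves edges, but it tends to turn smooth regions into flat patches. Nikolova [8] traced this *staircasing effect* to the non-differentiability of the regularizer. In Bayesian terms, the minimizer is the Maximum A Posteriori (MAP) estimate. Louchet and Moisan [5] replaced it with the posterior mean, or Least Square Error (LSE) estimate. They showed that the resulting filter, TV-LSE, almost surely has no staircasing when the data has a density [5, Theorem 3]. This theorem is our subject. We do not revisit the sampling algorithm or the asymptotic results of [5].

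The argument sketched in [5] varies one pixel of the data. It shows that the difference of two denoised gray levels is an analytic function of that pixel, and uses Fourier deconvolution to show that this function is not identically zero. A cleaner route is given in [6]. The differential of the filter is a multiple of the posterior covariance matrix, hence positive definite, so the filter is a diffeomorphism and pulls hyperplanes back to null sets. This covariance identity is classical for exponential families [10]. It underlies the study of general priors in [2] and remains the usual tool in recent work [4, Proposition A.2]. Darbon and Langlois [1] take a third route: they write the posterior mean as a minimizer with a $C^2$ regularizer, and apply a theorem of Nikolova.

In this paper, we show that no differentiability of the filter is needed. We move the two pixels of the data in opposite directions, and look only at the numerator of the posterior mean. This numerator is strictly increasing, because its integrand is. The elementary fact involved is not ours: it is the monotonicity of $t\mapsto\int se^{ts}\,d\nu(s)$, that is, the convexity of Laplace transforms. Monotonicity of posterior means is also well known (see [3, Lemma 1] and [1, Proposition 4.3]), and it was used in [7] to study staircasing for a different filter. Our contribution is only the direct proof. Our accounts of the arguments in [2, 6, 7] are from memory, and no proof below depends on a cited paper.

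In Section 2, we define the filter and put it in a convenient form. The theorem is proved in Section 3. In Section 4, we compare the proof with earlier ones, illustrate it on two pixels, and extend it to other priors.

## 2. FORMULATION OF TV-LSE DENOISING

Let $\Omega\subset\mathbb Z^2$ be a finite rectangle. The space $\mathbb R^\Omega$ of images carries its usual inner product $\langle\cdot,\cdot\rangle$, norm $\|\cdot\|$ and Lebesgue measure. As in [5], we set

$$TV(u)=\sum_{(x,y)\in\Omega}\sqrt{\big(u(x+1,y)-u(x,y)\big)^2+\big(u(x,y+1)-u(x,y)\big)^2},$$

where a difference counts as zero if it involves a pixel outside $\Omega$. We fix $\lambda>0$ and $\sigma>0$. The TV-LSE estimate associated with an observed image $v$ is

$$\hat u_{LSE}(v)=\frac{\displaystyle\int_{\mathbb R^\Omega}u\,\exp\left(-\frac{\|u-v\|^2+\lambda TV(u)}{2\sigma^2}\right)du}{\displaystyle\int_{\mathbb R^\Omega}\exp\left(-\frac{\|u-v\|^2+\lambda TV(u)}{2\sigma^2}\right)du}.\tag{1}$$

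Expanding $\|u-v\|^2$ and cancelling the common factor $e^{-\|v\|^2/(2\sigma^2)}$, we get

$$\hat u_{LSE}(v)=\frac{\displaystyle\int u\,e^{\langle u,v\rangle/\sigma^2}w(u)\,du}{\displaystyle\int e^{\langle u,v\rangle/\sigma^2}w(u)\,du},\qquad\text{where}\quad w(u)=\exp\left(-\frac{\|u\|^2+\lambda TV(u)}{2\sigma^2}\right)>0.\tag{2}$$

Since $TV\geq0$, for $\|v\|\leq R$ both integrands are bounded in norm by the integrable function $(1+\|u\|)\,e^{(2R\|u\|-\|u\|^2)/(2\sigma^2)}$. Hence both integrals converge absolutely and, by dominated convergence, are continuous in $v$. The denominator is positive.

## 3. ABSENCE OF STAIRCASING

The following statement contains Theorem 3 of [5], which is the case $|k-k'|=1$.

**Theorem 1** *Let $u_0$ be a random image whose law is absolutely continuous with respect to the Lebesgue measure on $\mathbb R^\Omega$, and let $\hat u=\hat u_{LSE}(u_0)$. For any two distinct pixels $k,k'\in\Omega$,*

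$$\mathbb P\big(\hat u(k')=\hat u(k)\big)=0.$$

**Proof —** Let $d$ be the image equal to $1$ at $k'$, to $-1$ at $k$, and to $0$ elsewhere, so that $\langle u,d\rangle=u(k')-u(k)$. By (2), the image $\hat u_{LSE}(v)$ takes the same value at $k$ and $k'$ if and only if $v$ belongs to the zero set $A$ of the continuous function

$$N(v)=\int\langle u,d\rangle\,e^{\langle u,v\rangle/\sigma^2}w(u)\,du.$$

For every $v\in\mathbb R^\Omega$ and every $t>0$, we have

$$N(v+td)-N(v)=\int\langle u,d\rangle\left(e^{t\langle u,d\rangle/\sigma^2}-1\right)e^{\langle u,v\rangle/\sigma^2}w(u)\,du\;>\;0,\tag{3}$$

because the first two factors of the integrand are nonzero and of the same sign whenever $u(k')\neq u(k)$, that is, for almost every $u$. Thus each line parallel to $d$ contains at most one point of the closed set $A$. By Fubini's Theorem, applied in orthonormal coordinates with one axis along $d$, the set $A$ has Lebesgue measure zero. Therefore $\mathbb P(u_0\in A)=0$. □

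Since $\Omega$ is finite, it follows that under the same hypothesis the gray levels of $\hat u$ are almost surely all distinct.

## 4. PROPERTIES OF THE ARGUMENT

### 4.1 Comparison with earlier proofs

The proof rests on two choices. The first is to move the data along the same vector $d$ that defines the quantity under study. The multiplier $e^{t\langle u,d\rangle/\sigma^2}$ then depends on $u$ only through $u(k')-u(k)$, and the integrand of (3) has a constant sign. When a single pixel is moved, as in [5], this sign is lost. The argument then needs a holomorphic extension, the isolated zero theorem, the injectivity of Gaussian convolution, and two estimates on a partial integral of $e^{-\lambda TV/(2\sigma^2)}$ times a Gaussian weight, which [5] states without proof. None of these is needed here.

The second choice is to discard the denominator of (2), which has no influence on the zero set. The covariance route keeps it. One must then justify differentiation under the integral sign, differentiate a quotient, identify a covariance matrix and check that it is definite, before using the inverse function theorem and a change of variables. That route can be shortened by differentiating only along $d$, but it still requires the derivative of a quotient of integrals and its identification with a variance. In (3), a single subtraction replaces these steps.

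The longer route does give more information, namely that the whole law of $\hat u$ is absolutely continuous. This is not part of the theorem of [5], and we do not reprove it.

### 4.2 LSE versus MAP on two pixels

Let $\Omega=\{k,k'\}$ consist of two neighboring pixels, so that $TV(u)=|\langle u,d\rangle|$. For the MAP estimate, the difference $s=\langle u,d\rangle$ minimizes $\frac12(s-\langle v,d\rangle)^2+\lambda|s|$. It therefore vanishes on the whole strip $|v(k')-v(k)|\leq\lambda$, which meets each line parallel to $d$ in a segment.

For the LSE estimate, exchanging $u(k)$ and $u(k')$ in the integral shows that $N(v)=0$ when $v(k)=v(k')$. By (3), there is no other zero, so the strip shrinks to its central line. In particular $A$ need not be empty, and Theorem 1 cannot hold for every deterministic image $u_0$.

### 4.3 Other priors

The proof uses neither the convexity nor the specific form of $TV$. Let $\mu$ be a nonzero positive Borel measure on $\mathbb R^\Omega$ such that

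$$\int(1+\|u\|)\,e^{-\|u-v\|^2/(2\sigma^2)}\,d\mu(u)<\infty\qquad\text{for all }v\in\mathbb R^\Omega.\tag{4}$$

This holds for every probability measure, and for the improper TV prior $e^{-\lambda TV(u)/(2\sigma^2)}du$. We write $\hat u_\mu(v)$ for the mean of the probability measure proportional to $e^{-\|u-v\|^2/(2\sigma^2)}d\mu(u)$. The last result says that an affine relation holds for $\hat u_\mu(v)$ either always or almost never.

**Theorem 2** *Assume (4), and let $H=\{u:\langle u,d\rangle=c\}$, where $d\in\mathbb R^\Omega\setminus\{0\}$ and $c\in\mathbb R$.*

*(i) If $\mu(\mathbb R^\Omega\setminus H)=0$, then $\hat u_\mu(v)\in H$ for every $v$.*

*(ii) Otherwise, the set $A=\{v:\hat u_\mu(v)\in H\}$ meets each line parallel to $d$ at most once, and has Lebesgue measure zero.*

**Proof —** Set $s(u)=\langle u,d\rangle-c$ and $d\nu(u)=e^{-\|u\|^2/(2\sigma^2)}d\mu(u)$. By (4), the measure $\nu$ is finite and the integral

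$$N(v)=\int s(u)\,e^{\langle u,v\rangle/\sigma^2}\,d\nu(u)$$

converges absolutely for every $v$. The function $N$ is Borel measurable by Fubini's Theorem, and expanding the square as in (2) shows that its zero set is $A$. In case (i), $s=0$ $\nu$-almost everywhere, so $N$ is identically zero. In case (ii), for all $v$ and all $t>0$,

$$e^{-tc/\sigma^2}N(v+td)-N(v)=\int s(u)\left(e^{ts(u)/\sigma^2}-1\right)e^{\langle u,v\rangle/\sigma^2}\,d\nu(u)\;>\;0,$$

since the integrand is zero on $H$ and positive on its complement, which has positive $\nu$-measure. Hence $v$ and $v+td$ cannot both belong to $A$, and Fubini's Theorem concludes as before. □
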